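\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VR}{\V_{\R}}
\newcommand{\LX}{\Real[\X]}
\newcommand{\w}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|_2}
\DeclareMathOperator{\boxdim}{boxdim}
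\DeclareMathOperator{\lboxdim}{\underline{boxdim}}

\begin{document}

\title{\Large A Short Proof of the Whitney-Type Embedding Theorem\\
for Data under Finite Group Action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data defined only up to the action of a finite group can be compressed by
applying an invariant and then a linear map into $\Real^m$.
Lim (2012) showed that almost every linear map keeps apart the canonical points
of a bounded data set, provided that the invariant does so and that $m$ exceeds
twice their box-counting dimension $k$.
His proof, like the shortest alternative we know, estimates the probability that
a random matrix nearly annihilates a given vector.

We give a proof with no such estimate.
Solving a linear equation for one column exhibits every failing matrix as a value
of an explicit polynomial map, and a single count of cubes shows that these values
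form a null set.
The proof takes two paragraphs and uses no lemma.
It also shows that the failing matrices have Hausdorff codimension at least $m-2k$.
Lim's companion theorem, of Johnson-Lindenstrauss type, is missing a factor $4$
as printed. We prove the corrected statement and show that the factor is necessary.
\end{abstract}

\section{Introduction}

The same object often has many representations as a vector.
A periodic signal may be read from any starting point, and a graph may be listed
under any numbering of its nodes.
In both cases a finite group permutes the coordinates, and a compression scheme
needs to remember only the orbit of a data point.

Lim~\cite{Lim} analysed the following scheme.
A polynomial invariant $P:\Real^n\to\Real^\kappa$ first sends equivalent points to
the same vector, and an $m\times\kappa$ matrix $\Phi$ then lowers the dimension.
His main theorem, an analogue of Whitney's embedding theorem, concerns a bounded
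set of orbit representatives of box-counting dimension $k$.
If $P$ is one-to-one on this set and $m>2k$, then so is $\Phi P$ for almost
every $\Phi$. This paper is about how little is needed to prove it.

\medskip
\textbf{Main results:}
We prove this theorem in full (Theorem~\ref{thm:W}) by writing down the matrices
that fail.
A failing matrix annihilates a nonzero vector $P(\va)-P(\vb)$, so one of its
columns is determined by $\va$, $\vb$ and the other columns.
That leaves $2k+m(\kappa-1)$ parameters, fewer than $m\kappa$.
After the free columns are rescaled, the dependence on the parameters is
polynomial, and this makes the count rigorous for an arbitrary bounded set.

For completeness we also treat the second theorem of~\cite{Lim}, on distances in
finite data sets. It is false with the constant printed there
(Example~\ref{ex:four}). Theorem~\ref{thm:JL} has the constant that the argument
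of~\cite{Lim} actually yields. Our claim of a simpler proof concerns
Theorem~\ref{thm:W}.

\medskip
\textbf{Significance of this work:}
The proof in~\cite{Lim} goes through two lemmas of Sauer, Yorke and
Casdagli~\cite{SYC}: a volume bound in terms of singular values, and a dimension
bound for zero sets of Lipschitz families.
The shortest earlier route we know is to apply the null-space result of Stotz,
Riegler and B\"olcskei~\cite[Lemma~3 and Proposition~1]{SRB} to the set of
differences $\vz=P(\va)-P(\vb)$. Written out, it has five steps.
\begin{enumerate}\itemsep0pt
\item[(i)] Count the cubes needed to cover the differences, which form a Lipschitz
image of a product set.
\item[(ii)] Exhaust the space of matrices by bounded sets.
\item[(iii)] Prove the small-ball estimate
$\Pr\{\norm{\Phi\vz}<r\}\le C(r/\norm{\vz})^m$, by a rotation and a bound on the
volume of a slab.
\item[(iv)] Exhaust the differences by sets bounded away from $\mathbf 0$, since
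(iii) degenerates there.
\item[(v)] Pass from a zero of $\Phi$ in a covering set to a near-zero at its
centre, and sum the probabilities.
\end{enumerate}
Our proof has one covering count, as in (i), and one exhaustion, as in (ii).
Steps (iii)--(v) are replaced by the one-line formula~\eqref{eq:T}.
Thus what was the preliminary step now proves the whole theorem.

\medskip
\textbf{More discussion on related prior work:}
Injectivity of generic linear maps on fractal sets goes back to
Ma\~n\'e~\cite{Mane}, and the form with box-counting dimension and Lebesgue measure
is in~\cite{SYC}.
The small-ball method is developed in~\cite{HK,Robinson,BGS}.
It gives further results, such as H\"older continuity of the inverse, that we do
not address. The use of the lower box-counting dimension appears in~\cite{SRB}.

Counting parameters is a classical idea, and our proof is modelled on two of its uses.
The textbook proof of Whitney's theorem~\cite{GP} removes one dimension at a time,
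observing that the secant directions are the image of a manifold of too small a
dimension.
In algebraic settings one computes the dimension of the set of pairs $(\Phi,\vz)$
with $\Phi\vz=\mathbf 0$ from the dimensions of its fibres.
The closest instance is that of Cahill, Contreras and Contreras
Hip~\cite[Theorem~3.1]{CCC} for polynomial invariants; see Dym and
Gortler~\cite{DG} for semi-algebraic data sets.
For manifolds, Ichiki~\cite{Ichiki} obtains the codimension $m-2k$ from a
transversality theorem.
These arguments assume a smooth or (semi-)algebraic structure, which the data sets
here need not have. Our contribution is to run the count through the explicit
map~\eqref{eq:T}, which needs no structure and no theorem on fibres.
We have not found this proof in the literature.

\medskip
\textbf{Organization:}
Section~\ref{sec:prelim} recalls the setting, Section~\ref{sec:thms} states the
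theorems, and Section~\ref{sec:proofs} proves them.
The appendix concerns only Theorem~\ref{thm:JL}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data spaces and canonical points:}

Let a finite group $\G$ permute a set $\X$ of $n$ elements.
The data space $\LX\cong\Real^n$ consists of the real vectors indexed by $\X$,
with the action $\va\mapsto\va^g$ given by $(\va^g)_{g(x)}=a_x$.

Fix a set $\R\subset\LX$ that meets each orbit at most once.
The \textbf{canonical points} of a data set $\V\subset\LX$ are the elements of
\[
 \VR=\R\cap\{\va^g:\va\in\V,\ g\in\G\}.
\]
We assume that this set is nonempty, as otherwise there is nothing to prove.
It is bounded whenever $\V$ is.

In~\cite{Lim} the set $\R$ is a \emph{fundamental region}: an open set whose
$\#\G$ translates partition the points with trivial stabilizer.
Such a set meets each orbit at most once, so it is covered by our convention.
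We may equally let $\R$ contain one point of every orbit, so that no data point
is left out.

\subsection{The orbit-sum invariant:}

Fix $\w\ge1$, and let $\Omega_1,\dots,\Omega_\kappa$ be the orbits of $\G$ acting
coordinatewise on the set $\X^{\times\w}$ of $\w$-tuples.
(The number $\kappa$ is written $\kappa_\w$ in~\cite{Lim}.)
Define the linear map $\F_\w:\Real[\X^{\times\w}]\to\Real^\kappa$ and the map
$P:\LX\to\Real^\kappa$ by
\begin{equation}\label{eq:P}
 (\F_\w\vv)_i=(\#\Omega_i)^{-1/2}\sum_{\vx\in\Omega_i}v_{\vx},
 \qquad P(\va)=\F_\w(\va^{\otimes\w}),
\end{equation}
where $\va^{\otimes\w}$ has the entry $a_{x_1}\cdots a_{x_\w}$ at
$\vx=(x_1,\dots,x_\w)$.
Each coordinate of $P$ is a polynomial.
Since every $g\in\G$ permutes each $\Omega_i$, we have $P(\va^g)=P(\va)$.

The rows of $\F_\w$ are unit vectors with disjoint supports.
Hence, if $A$ is the orthogonal projection onto the kernel of $\F_\w$, then
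\begin{equation}\label{eq:pyth}
 \norm{\F_\w\vv}^2=\norm{\vv}^2-\norm{A\vv}^2 .
\end{equation}

\section{Two Theorems on the Two-Step Embedding}\label{sec:thms}

\subsection{The embedding and its failures:}

Given $\Phi\in\Real^{m\times\kappa}$, the two-step embedding is
$\va\mapsto\Phi P(\va)$.
Following~\cite{Lim}, we call $\F_\w$ \textbf{discriminable} over $\V$ if $P$ is
one-to-one on $\VR$, and we call $\Phi\F_\w$ discriminable over $\V$ if $\Phi P$ is.
All fundamental regions meet the same orbits, so they all give the same notion.
We say that $\Phi$ \textbf{fails} if $\Phi\F_\w$ is not discriminable over $\V$.

\subsection{When is a generic embedding one-to-one?}

For a bounded set $K\subset\Real^n$, let $N_r(K)$ be the least number of cubes,
from a grid of side $r$, that cover $K$.
The \textbf{lower box-counting dimension} of $K$ is
\[
 \lboxdim(K)=\liminf_{r\to0}\frac{\log N_r(K)}{-\log r}.
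\]
When the limit exists, it is the \textbf{box-counting dimension} $\boxdim(K)$.

\begin{theorem}[{cf.\ \cite[Subsection~3.2]{Lim}}]\label{thm:W}
Let $\V\subset\LX$ be bounded, and suppose that $\F_\w$ is discriminable over $\V$.
Let $k=\lboxdim(\overline{\VR})$ and $m>2k$.
Then $\Phi\F_\w$ is discriminable over $\V$ for Lebesgue-almost every
$\Phi\in\Real^{m\times\kappa}$.
\end{theorem}

Lim's statement is the case where $\R$ is a fundamental region and
$\boxdim(\overline{\VR})$ exists.
The set $\V$ need not be closed or measurable, and $P$ need not be one-to-one on
the closure of $\VR$.

The proof also shows that the failing matrices have Hausdorff dimension at most
$m\kappa-(m-2k)$, see Remark~\ref{rem:H}.
Neither this bound nor the condition $m>2k$ can be improved in general.

\begin{example}\textbf{[Two skew cubes]:}
Let $\G$ be trivial, $\R=\Real^n$ and $\w=1$, so that $P$ is the identity and
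$\kappa=n$. Take integers $n>m\ge2k\ge2$.
In $\Real^k\times\Real^k\times\Real\times\Real^{n-2k-1}$, let $\V$ consist of the
points $(\vx,\mathbf 0,0,\mathbf 0)$ and $(\mathbf 0,\vy,1,\mathbf 0)$ with
$\vx,\vy\in(0,1)^k$. This set has box-counting dimension $k$.
Write $\Psi$ for the first $2k$ columns of $\Phi$.
Then $\Phi$ fails whenever its next column equals $\Psi(\vx,-\vy)$.
Where $\Psi$ has rank $2k$, the map from $\vx$, $\vy$ and the $n-1$ free columns to
$\Phi$ is an immersion.
So the failing set contains a manifold of dimension $2k+m(n-1)$, which is an open
set if $m=2k$.
\end{example}

\subsection{When does a random embedding preserve distances?}

Now let $\V$ be finite. The quantitative form of discriminability in~\cite{Lim}
asks for a constant $0\le\delta<1$ such that
\begin{equation}\label{eq:delta}
 \norm{A(\vb_1^{\otimes\w}-\vb_2^{\otimes\w})}^2
 \le\delta\,\norm{\vb_1^{\otimes\w}-\vb_2^{\otimes\w}}^2
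 \qquad\text{for all }\vb_1,\vb_2\in\VR .
\end{equation}
Put $\alpha(y)=y^2-y^3$. Logarithms are natural.

\begin{theorem}[{corrected form of \cite[Subsection~3.3]{Lim}}]\label{thm:JL}
Let $\V$ be finite, let $k=\#\VR$, and assume \eqref{eq:delta}.
Let $\delta<\eps<1$ and $0<\beta<1$.
Let $\Phi\in\Real^{m\times\kappa}$ have independent normal entries of mean $0$ and
variance $1/m$, where
\begin{equation}\label{eq:m}
 m\ge 4\cdot\frac{2\log k+\log(1/\beta)}{\alpha\big((\eps-\delta)/(1-\delta)\big)} .
\end{equation}
Then with probability at least $1-\beta$ we have
\begin{equation}\label{eq:JL}
 (1-\eps)\norm{\vb_1^{\otimes\w}-\vb_2^{\otimes\w}}^2
 \le\norm{\Phi P(\va_1)-\Phi P(\va_2)}^2
 \le(1+\eps)\norm{\vb_1^{\otimes\w}-\vb_2^{\otimes\w}}^2
\end{equation}
for all $\va_1,\va_2\in\V$ and $\vb_1,\vb_2\in\VR$ with $\vb_i$ in the orbit of $\va_i$.
\end{theorem}

The condition $\eps<1$ makes the denominator of \eqref{eq:m} positive.
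The factor $4$ is present in the proof in~\cite{Lim} but absent from the statement
there. Example~\ref{ex:four} shows that no smaller constant works.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:W}:}

Apart from the definition of a null set and its stability under countable unions,
we use only that a polynomial map is Lipschitz on bounded sets.

\begin{proof}
For $1\le j\le\kappa$, define a polynomial map
$T_j:\Real^n\times\Real^n\times\Real^{m(\kappa-1)}\to\Real^{m\times\kappa}$ as follows.
Given $\va$, $\vb$ and a list $\vu=(\vu_i)_{i\ne j}$ of vectors in $\Real^m$,
put $\vz=P(\va)-P(\vb)$ and let
\begin{equation}\label{eq:T}
 T_j(\va,\vb,\vu)=\Big[\,z_j\vu_1,\ \dots,\ z_j\vu_{j-1},\
 -\sum_{i\ne j}z_i\vu_i,\ z_j\vu_{j+1},\ \dots,\ z_j\vu_\kappa\,\Big].
\end{equation}
Suppose that $\Phi=[\phi_1,\dots,\phi_\kappa]$ fails.
Then $\sum_i z_i\phi_i=\mathbf 0$, where $\vz=P(\va)-P(\vb)$ for some distinct
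$\va,\vb\in\VR$.
Since $\F_\w$ is discriminable, some $z_j$ is nonzero, and the choice
$\vu_i=\phi_i/z_j$ gives $\Phi=T_j(\va,\vb,\vu)$.
So every failing matrix lies in one of the countably many sets
\[
 T_j(D_L),\qquad D_L=\VR\times\VR\times[-L,L]^{m(\kappa-1)},
 \qquad 1\le j\le\kappa,\quad L=1,2,\dots
\]

It remains to see that each of these sets is null.
Fix $j$, $L$, and $s$ with $k<s<m/2$.
For arbitrarily small $r$, the set $\VR$ is covered by at most $r^{-s}$ cubes of
side $r$, and hence $D_L$ is covered by $O(r^{-2s-m(\kappa-1)})$ cubes of side $r$.
The polynomial map $T_j$ is Lipschitz on the bounded set $D_L$, so it sends the
part of $D_L$ in each cube into a cube of side $O(r)$ in $\Real^{m\kappa}$.
Here the implied constants do not depend on $r$.
Thus $T_j(D_L)$ is covered by cubes of total volume
\[
 O\big(r^{-2s-m(\kappa-1)}\cdot r^{m\kappa}\big)=O(r^{m-2s}),
\]
which tends to $0$ with $r$.
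\end{proof}

The purpose of the factor $z_j$ in \eqref{eq:T} is to keep division out of the map.
A very small difference $\vz$ merely calls for a larger $L$, so nearby pairs of
points need no separate treatment.

\begin{remark}\label{rem:H}
We covered $T_j(D_L)$ by $O(r^{-2s-m(\kappa-1)})$ sets of diameter $O(r)$, for
arbitrarily small $r$. Its Hausdorff dimension is therefore at most
$2s+m(\kappa-1)$. Taking the countable union and letting $s$ decrease to $k$
bounds the Hausdorff dimension of the failing set by $m\kappa-(m-2k)$.
Note also that the proof applies to any map $P$ that is Lipschitz on bounded sets,
since $T_j$ then has the same property.
\end{remark}

\subsection{Proof of Theorem \ref{thm:JL}:}

The reduction is that of~\cite{Lim}, and follows the usual proof of the
Johnson-Lindenstrauss lemma~\cite{JL,DaG}.
It needs the following standard tail bound, proved in Appendix~\ref{app}.

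\begin{lemma}\label{lem:tail}
If $\xi$ is a standard normal vector in $\Real^m$ and $0<\eta<1$, then
\[
 \Pr\big\{\,\big|\norm{\xi}^2-m\big|>\eta m\,\big\}\le e^{-m\alpha(\eta)/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:JL}]
Let $\eta=(\eps-\delta)/(1-\delta)$, so that $0<\eta\le\eps$ and
$(1-\eta)(1-\delta)=1-\eps$.
As $P$ is invariant, we may take $\va_i=\vb_i$.
Fix $\vb_1,\vb_2\in\VR$, and put $\vv=\vb_1^{\otimes\w}-\vb_2^{\otimes\w}$ and
$\vz=\F_\w\vv=P(\vb_1)-P(\vb_2)$. By \eqref{eq:pyth} and \eqref{eq:delta},
\[
 (1-\delta)\norm{\vv}^2\le\norm{\vz}^2\le\norm{\vv}^2 .
\]
The vector $\Phi\vz$ has the distribution of $\norm{\vz}\,\xi/\sqrt m$.
By Lemma~\ref{lem:tail} and \eqref{eq:m}, outside an event of probability at most
$\beta/k^2$ we have
\[
 (1-\eta)\norm{\vz}^2\le\norm{\Phi\vz}^2\le(1+\eta)\norm{\vz}^2 .
\]
The two displays give \eqref{eq:JL} for this pair, and a union bound over the
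$k^2$ pairs finishes the proof.
\end{proof}

\section{Conclusion}

The matrices that confuse two canonical points lie in finitely many polynomial
images of $\VR\times\VR\times\Real^{m(\kappa-1)}$.
Lim's Whitney-type theorem follows by counting cubes in this set, and so does a
bound on the dimension of the exceptional matrices.
The Johnson-Lindenstrauss-type theorem holds once a factor $4$ is restored.

\appendix
\section{[Appendix] Proof of Lemma \ref{lem:tail}, and the factor $4$}\label{app}

We use the classical exponential change of measure, which for a normal vector is
a dilation. For $t>0$ and a Borel set $E\subset\Real^m$, substituting
$\vx=\sqrt t\,\vy$ in the normal integral gives
\begin{equation}\label{eq:dil}
 \Pr\{\xi\in\sqrt t\,E\}=(te^{1-t})^{m/2}\;
 \mathbb{E}\Big[e^{-(t-1)(\norm{\xi}^2-m)/2}\,\mathbf 1_E(\xi)\Big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
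Apply \eqref{eq:dil} with $t=1+\eta$, $E=\{\norm{\vy}^2>m\}$, and with
$t=1-\eta$, $E=\{\norm{\vy}^2<m\}$. The left sides are the two tail probabilities.
In both cases the exponential inside the expectation is at most $1$ on $E$.
The two sets $E$ are disjoint, so the two expectations sum to at most $1$.

Next, $\log(1+x)\le x-x^2/2+x^3/3$ for $x>-1$, because the right side minus the
left vanishes at $0$ and has derivative $x^3/(1+x)$.
Taking $x=\pm\eta$ gives $\log t+1-t\le-\alpha(\eta)/2$ for both values of $t$.
Hence both prefactors are at most $e^{-m\alpha(\eta)/4}$.
\end{proof}

\begin{example}\label{ex:four}\textbf{[Two points]:}
Let $\G$ be trivial, $\w=1$, $n=m+1$ and $\R=\Real^n$, and let $\V$ consist of two
points at distance $1$. Then $A=0$, so \eqref{eq:delta} holds for every $\delta\ge0$.
The upper bound in \eqref{eq:JL} is violated with probability
$p_m=\Pr\{\norm{\xi}^2>(1+\eps)m\}$.
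Apply \eqref{eq:dil} with $t=1+\eps$ and $E=\{m<\norm{\vy}^2<m+\sqrt m\}$.
By the central limit theorem $\Pr\{\xi\in E\}$ has a positive limit as
$m\to\infty$, so
\[
 p_m\ge e^{-c(\eps)m-O(\sqrt m)},\qquad
 c(\eps)=\tfrac12\big(\eps-\log(1+\eps)\big).
\]
Suppose that Theorem~\ref{thm:JL} held with a constant $C>0$ in place of $4$,
even with strict inequality in \eqref{eq:m}.
With $\eta=(\eps-\delta)/(1-\delta)$, the value $\beta=5e^{-m\alpha(\eta)/C}$ would
be admissible for all large $m$. Then $p_m\le\beta$, which forces
$C\ge\alpha(\eta)/c(\eps)$.
For $\eps=1/2$ and $\delta=1/4$ we have $\alpha(\eta)=2/27>0.07$ and
$c(\eps)<0.05$, so the value $C=1$ printed in~\cite{Lim} is impossible.
For $\delta=0$ and $\eps\to0$ the ratio tends to $4$, so $C\ge4$.
\end{example}

\end{document}
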